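# Too Many, Too Improbable is minimax: the price of combining $p$-values against an arbitrary alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** No method of combining independent $p$-values is best against every alternative. We determine how much a single method must lose. Suppose that a test designed for the true distribution of the $p$-values reaches power $\rho$ at level $\alpha$ with $n$ of them. We prove that the 'Too Many, Too Improbable' test TMTI$_\infty$, which is the one-sided exact Berk–Jones test, needs at most

$$
(1+o(1))\,\frac{n\log n\,(\log\log\log n)^2}{4\{\Phi^{-1}(\rho)-\Phi^{-1}(\alpha)\}^2\,\log\log n}
$$

$p$-values. This holds uniformly over all distributions, whether sparse, dense, discrete or partly conservative. We then prove that every monotone combination test needs this many in the worst case, with the same constant. Among all valid tests, the optimal order is $n\log n/(\log\log n)^{3+o(1)}$. Monotonicity therefore has an unbounded cost, although the best test against each single alternative is monotone. Finally, we extend the optimality of TMTI$_\infty$ to the confidence bound that closed testing gives for the number of false hypotheses.

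## 1 Introduction

The choice between methods of combining independent $p$-values has been debated since Fisher proposed his product test. Birnbaum (1954) argued that a reasonable method should be monotone, so that lowering a $p$-value never undoes a rejection. He also showed that each monotone method is best against some alternative. Later optimality results therefore fix an alternative or a regime. Littell and Folks (1973) and Berk and Jones (1979) consider Bahadur efficiency, and Heard and Rubin-Delanchy (2018) match common methods to the alternatives that favour them. For sparse mixtures, higher criticism and the Berk–Jones tests attain the optimal detection exponents in many models (Donoho and Jin, 2004; Jager and Wellner, 2007; Cai and Wu, 2014; Moscovich et al., 2016). These results restrict the alternative, and exponents do not register logarithmic factors in the sample size.

Mogensen and Markussen (2021) introduced the 'Too Many, Too Improbable' (TMTI) family, whose member TMTI$_\infty$ coincides with the one-sided exact Berk–Jones test. In their simulations, TMTI$_\infty$ remained competitive across sparse signals, dense signals and conservative null $p$-values, while the classical methods each failed somewhere. They suggested that it has high power against all alternatives. This raises two questions. How far can TMTI$_\infty$ fall behind a test designed for the true alternative, and can any other test give a better guarantee?

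In this paper, we answer both questions without restricting the distribution of the $p$-values. We find the worst-case loss of TMTI$_\infty$ in sample size, including its constant, and show that no monotone test has a smaller one. The lower bound rests on a Gaussian comparison inequality for monotone functions. It cannot come from an indistinguishability argument, because we also construct a valid non-monotone test that does better. Finally, we treat the closed testing bound for the number of false hypotheses.

The closest results that we know of concern other models. In a $d$-dimensional Gaussian model with unit noise, Wei et al. (2019) show that testing zero against the cone of monotone vectors requires a squared distance of order $\sqrt{\log d}$. Blanchard et al. (2018) show that testing membership of an orthant requires a squared distance between $d/\log^3d$ and $d$, up to constants. We adapt their moment-matching argument to obtain our lower bound for non-monotone tests. Blanc et al. (2025) study a related comparison with an informed test, for uniformity on a finite unordered set.

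## 2 The price of not knowing the alternative

### 2.1 Notation and setup

Fix a level $\alpha$ and a target power $\rho$ with $0<\alpha<\rho<1$. Let $\Phi$ be the standard normal CDF, let $\bar\Phi:=1-\Phi$, and put

$$
\kappa:=\{\Phi^{-1}(\rho)-\Phi^{-1}(\alpha)\}^2,\qquad A(n):=\frac{\log n\,(\log\log\log n)^2}{4\log\log n}.
$$

We identify a distribution on $[0,1]$ with its CDF $F$, and call it *super-uniform* if $F(t)\le t$ for all $t$.

**Definition 1.** A *combination test* is a Borel function $\varphi:[0,1]^m\to[0,1]$, giving the probability of rejection. It is *valid* if $\mathbb E\varphi(P_1,\dots,P_m)\le\alpha$ whenever the $P_i$ are independent and super-uniform. It is *monotone* if it is non-increasing in each coordinate.

A monotone test is valid as soon as it has level $\alpha$ for independent uniform $p$-values. Monotonicity is also what the closed testing shortcuts of Dobriban (2020) and Mogensen and Markussen (2021) rely on.

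Under the alternative, $P_1,\dots,P_m$ are i.i.d. with an arbitrary CDF $F$. This includes every two-group model, with any proportion of false hypotheses, any distribution of effect sizes and any degree of conservatism.

We often work on the logit scale. For $s\in\mathbb R$, write $t=t(s):=e^s/(1+e^s)$ and

$$
w(s):=\sqrt{mt(1-t)},\qquad W(s):=\frac{\#\{i:P_i\le t\}-mt}{w(s)},\qquad h(s):=\mathbb EW(s).
$$

Throughout,

$$
\ell:=\log m,\qquad D:=\log\ell,\qquad S:=\ell-10D,\qquad S':=\ell-D/2.
$$

Since $t(1-t)\ge e^{-|s|}/4$, we have $w\ge\ell^5/2$ on $[-S,S]$ and $w\ge\ell^{1/4}/2$ on $[-S',S']$.

Given $K>0$, the multiples of $K$ cut $[-S',S']$ into closed intervals, which we call *blocks*. A block is *inner* if it lies in $[-S,S]$. For fixed $K$, there are $(1+o(1))2\ell/K$ inner blocks and $O(D)$ others.

### 2.2 Definition of the TMTI$_\infty$ test

Let $P_{(1)}\le\dots\le P_{(m)}$ be the ordered $p$-values. Let $Y_k$ be the Beta$(k,m+1-k)$ CDF evaluated at $P_{(k)}$. Equivalently, $Y_k$ is the value of $\mathbb P(\mathrm{Bin}(m,t)\ge k)$ at $t=P_{(k)}$. The TMTI$_\infty$ test rejects when

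$$
Z:=\min_{1\le k\le m}Y_k\le x_m,
$$

where $x_m$ is the $\alpha$-quantile of $Z$ for independent uniform $p$-values. The test is monotone and valid. For uniform $p$-values, Moscovich et al. (2016, Theorem 4.1) prove that $\mathbb P(Z<x/(2\ell D))\to1-e^{-x}$ for each $x>0$. Hence

$$
x_m\sim\frac{-\log(1-\alpha)}{2\ell D}.\tag{1}
$$

### 2.3 Definition of the price

**Definition 2.** Let $\mathcal F_n$ be the set of all $F$ against which some valid test of $n$ $p$-values has power at least $\rho$. That test may depend on $F$, and we call it the *oracle*. For a sequence of tests $(\varphi_m)$, let $M$ be the smallest integer such that $\mathbb E_F\varphi_m\ge\rho$ for all $m\ge M$ and all $F\in\mathcal F_n$. The *price* of the sequence is $\Pi_\varphi(n):=M/n$, or $\infty$ if there is no such $M$.

The next lemma is an instance of the least favourable pairs of Huber and Strassen (1973).

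**Lemma 1.** *For every $F$ there is a super-uniform $Q$ such that, for every $n$, some most powerful level $\alpha$ test of $Q^{\otimes n}$ against $F^{\otimes n}$ is monotone and valid.*

Thus $\mathcal F_n$ is unchanged if the oracle must be monotone. It is also unchanged if the oracle need only hold its level for i.i.d. super-uniform $p$-values.

**Remark 1.** Many familiar tests have infinite price. A point mass at $t<1$ belongs to $\mathcal F_n$ for large $n$. If $t$ is close to one, the Bonferroni, Simes, Fisher and Cauchy tests have power tending to zero against it. So do the truncated TMTI tests with a fixed truncation threshold or rank.

## 3 Optimality of TMTI$_\infty$ among monotone tests

**Theorem 1.** *Let $\varepsilon>0$ and $n\to\infty$. Let $F=F_n\in\mathcal F_n$ and $m=m_n\ge(1+\varepsilon)nA(n)/\kappa$ be arbitrary. Then, for every fixed $c>0$,*

$$
\mathbb P_F\big(Z\le c/(\ell D)\big)\to1.
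$$

*In particular, the power of TMTI$_\infty$ tends to one.*

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $n\to\infty$. For each $n$, let $\varphi$ be a monotone valid test of $m\le(1-\varepsilon)nA(n)/\kappa$ $p$-values. Then there are $F_n\in\mathcal F_n$ with*

$$
\limsup_{n\to\infty}\mathbb E_{F_n}\varphi\le\alpha.
$$

Together, the theorems give our main result:

$$
\Pi_{\mathrm{TMTI}_\infty}(n)\sim\frac{A(n)}{\kappa},\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\Pi_\varphi(n)}{\Pi_{\mathrm{TMTI}_\infty}(n)}\ge1
$$

for every sequence of monotone valid tests. The transition is abrupt. Just below $nA(n)/\kappa$, every monotone test is asymptotically powerless against some member of $\mathcal F_n$. Just above it, TMTI$_\infty$ detects them all.

**Remark 2.** The minimax test is not unique. The proof of Theorem 1 uses only that the test rejects when $W$ reaches a level $b$ with $\bar\Phi(b)\asymp1/(\ell D)$ somewhere on $[-S',S']$. By the limit theorem of Jaeschke (1979), higher criticism taken over the whole unit interval also has this property.

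The alternatives in Theorem 2 arise by rounding up, to a grid, $p$-values that have a non-increasing density. Rounding up can only weaken the evidence seen by a monotone test. The test therefore keeps its level even if the grid is chosen after looking at the data. We show that a well chosen grid makes uniform $p$-values look at least as significant as a real signal.

Two lemmas make this precise. The first says that selecting the best of $q$ candidates produces an upward shift, at the expense of some variance.

**Lemma 2.** *There is an absolute constant $q_0$ with the following property. Let $q\ge q_0$, $\theta\in[1/2,1)$ and $\mu\in(0,1]$ satisfy $\mu^2\le2(1-\theta^2)\log(q/4)$. Then the maximum of $q$ independent standard normal variables is stochastically larger than $N(\mu,\theta^2)$.*

The second says how much of the shift is needed to make up for the lost variance. Scalars are added to vectors coordinatewise.

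**Lemma 3.** *Let $X$ be a centred Gaussian vector in $\mathbb R^J$, $J\ge2$. Suppose that its covariance matrix has non-negative entries, diagonal entries $v>0$ and row sums at most $Rv$. Let $\xi\sim N(0,I_J)$ be independent of $X$, and let $f:\mathbb R^J\to[0,1]$ be Borel and non-decreasing in each coordinate. Then, for $0<\sigma_0<\sigma_1$,*

$$
\mathbb Ef(X+\sigma_1\xi)\le\mathbb Ef(X+\sigma_0\xi+\Delta)+\frac{\sigma_1-\sigma_0}{\sqrt v},
$$

*where*

$$
\Delta:=(R+1)(\sigma_1-\sigma_0)+\frac{(\sigma_1^2-\sigma_0^2)\sqrt{2\log J}}{2\sqrt v}.
$$

In our application the second term of $\Delta$ dominates. It does not depend on the correlations, which is what yields the exact constant.

## 4 Tests that are not monotone

Non-monotone procedures can gain power when some $p$-values are conservative (Zhao et al., 2019). We now determine how large this gain can be, up to a power of $\log\log\log n$.

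Let $\xi$ be standard normal, and define

$$
\lambda:=D^{3/4}/20,\qquad\Psi(z):=\cosh(\lambda\sqrt z),\qquad g(z):=\mathbb E\Psi(z+\mathrm i\xi).
$$

The function $\Psi$ is entire. It lies in $[-1,1]$ on the negative half-line and grows quickly on the positive one. The function $g$ is real on $\mathbb R$, and it estimates $\Psi(y)$ without bias from a $N(y,1)$ observation. This device is related to the unbiased polynomial estimators of Cai and Low (2011) and to the Chebyshev estimators for one-sided contamination of Carpentier et al. (2021).

Take $K=1$ and divide the inner blocks into cells $[s_k,s_k+\delta]$ of length $\delta:=1/\lceil D^4\rceil$. Put

$$
T_k:=\sup_{s_k\le s\le s_k+\delta}e^{(s-s_k)/2}W(s).
$$

Let $\psi_m$ reject if TMTI$_\infty$ rejects at level $\alpha/2$, or if the average of $g(T_k)$ over all cells is at least $7$.

**Theorem 3.** *There are constants $c,C>0$, depending only on $\alpha$ and $\rho$, such that the following hold.*

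*(a) Every sequence of valid tests satisfies, for large $n$,*

$$
\Pi_\varphi(n)\ge c\,\frac{\log n}{(\log\log n)^3}.
$$

*(b) The test $\psi_m$ is valid for all large $m$ and satisfies, for large $n$,*

$$
\Pi_\psi(n)\le C\,\frac{\log n\,(\log\log\log n)^4}{(\log\log n)^3}.
$$

A price of $(\log n)^{1-o(1)}$ is therefore unavoidable, and insisting on monotonicity multiplies it by $(\log\log n)^{2+o(1)}$. By Lemma 1, monotonicity costs nothing when the alternative is known.

## 5 The number of false hypotheses

A Closed Testing Procedure (Marcus et al., 1976) rejects an intersection hypothesis when the local tests reject it and every intersection over a larger index set. Let $d_m$ be $m$ minus the size of the largest index set that is not rejected, with $d_m=m$ if all are rejected. Goeman and Solari (2011) show that $d_m$ is a $1-\alpha$ lower confidence bound for the number of false hypotheses.

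We compare $d_m$ with an oracle for the proportion of false hypotheses in the two-group model, the parameter studied by Meinshausen and Rice (2006). For $\pi\in[0,1)$, let $\mathcal H_\pi$ be the set of mixtures $(1-\pi)F_0+\pi F_1$ with $F_0$ super-uniform and $F_1$ arbitrary. These are exactly the CDFs bounded above by $\pi+(1-\pi)t$.

**Theorem 4.** *Let $\varepsilon\in(0,1)$ and $n\to\infty$. Let $F_n$ and $\pi_n$ be such that some level $\alpha$ test of $\mathcal H_{\pi_n}$, based on $n$ i.i.d. $p$-values, has power at least $\rho$ against $F_n$. If $m\ge(1+\varepsilon)nA(n)/\kappa$, then closed testing with TMTI$_\infty$ satisfies*

$$
\mathbb P_{F_n}(d_m>\pi_nm)\to1.
$$

*If $m\le(1-\varepsilon)nA(n)/\kappa$, then for any Closed Testing Procedure with monotone valid local tests there are such $F_n$ and $\pi_n$ for which this probability is at most $\alpha+o(1)$.*

The second statement covers the mixture strategies of Mogensen and Markussen (2021), in which different monotone tests are used for intersections of different sizes.

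## 6 Conclusion

In Section 3, we showed that TMTI$_\infty$ has asymptotically the smallest worst-case loss of any monotone combination test. This gives a precise form to the behaviour that Mogensen and Markussen (2021) observed in simulations. In Section 4, we showed that non-monotone tests improve on it by a factor $(\log\log n)^{2+o(1)}$ and no more. In Section 5, we carried the guarantee over to closed testing.

The results concern i.i.d. alternatives at a fixed level. They involve iterated logarithms, so the constant should not be used to plan sample sizes, and $\psi_m$ is not meant as a practical recommendation. The factor $(\log\log\log n)^4$ between the two bounds of Theorem 3 remains open.

## Appendix A. Proofs

The letter $C$ denotes constants that may change from line to line.

### A.1 Proof of Lemma 1

Let $\hat F$ be the least concave majorant of $F$ on $[0,1]$. It is continuous and non-decreasing. The contact set $\mathcal C:=\{F=\hat F\}$ is closed and contains $0$ and $1$, and $\hat F$ is linear across each gap $(l,r)$ of $\mathcal C$.

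Let $f$ be the left derivative of $\hat F$, with $f(0):=\infty$. It is non-increasing and constant on each $(l,r]$. It is therefore measurable with respect to the $\sigma$-field $\mathcal G$ generated by the intervals $[0,u]$, $u\in\mathcal C$. The measures $F$ and $\hat F$ agree on $\mathcal G$.

Let $Q(dt)$ equal $F(dt)/f(t)$ on $\{0<f<\infty\}$ and Lebesgue measure on $\{f=0\}$, with no mass at zero. Then $Q([0,u])=u$ for $u\in\mathcal C$. Inside a gap, $Q((l,t])\le t-l$, because $F(t)-F(l)\le f(t)(t-l)$. So $Q$ is super-uniform and agrees with the uniform distribution on $\mathcal G$.

The likelihood ratio of $F$ to $Q$ is $f$. The Neyman–Pearson test rejects if some $P_i=0$ or if $\prod_if(P_i)$ exceeds a threshold, with constant randomization at the threshold. This test is monotone. It is $\mathcal G^{\otimes n}$-measurable, so it has level $\alpha$ for uniform $p$-values, and hence it is valid. $\square$

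### A.2 Auxiliary results

Let $U$ be the stationary Ornstein–Uhlenbeck process with covariance $e^{-|s-s'|/2}$. Consider consecutive intervals of length $\delta$. If $s_j$ lies in the $j$th interval, then

$$
\sum_ie^{-|s_i-s_j|/2}\le1+2\sum_{k\ge0}e^{-k\delta/2}\le3+4/\delta.\tag{2}
$$

Gebelein's (1941) inequality states that functions of two jointly normal variables with correlation $r$ have correlation at most $|r|$. By the Markov property, functionals of $U$ on two intervals at distance $u$ thus have correlation at most $e^{-u/2}$. Hence, if $\zeta_j$ is a functional of $U$ on the $j$th interval,

$$
\operatorname{Var}\sum_j\zeta_j\le(3+4/\delta)\sum_j\operatorname{Var}\zeta_j.\tag{3}
$$

**Lemma 4.** *Let $P_1,\dots,P_m$ be independent, with CDFs $F_i$ that are either all equal or all super-uniform. They can be constructed together with $U$ so that, with probability tending to one uniformly in the $F_i$,*

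$$
|U(s)|\le2\sqrt D\quad\text{and}\quad|W(s)-U(s)-h(s)|\le\frac{1+|h(s)|}{\ell}\qquad\text{for all }|s|\le S.\tag{4}
$$

*Proof.* Write $P_i=F_i^{-1}(V_i)$ with independent uniform $V_i$. By Komlós et al. (1975), the $V_i$ can be constructed with a Brownian bridge $B$ such that, with probability tending to one,

$$
\sup_t|\#\{V_i\le t\}-mt-\sqrt mB(t)|\le C\ell.
$$

Put $U(s):=B(t)/\sqrt{t(1-t)}$. Gaussian concentration and a union bound over unit intervals show that the first part of (4) fails with probability at most $C\ell e^{-2D+C\sqrt D}\to0$.

For fixed $t$, the difference $N(t):=\#\{P_i\le t\}-\#\{V_i\le t\}$ is, up to sign, a sum of independent Bernoulli variables. By Bernstein's inequality, with probability at least $1-m^{-2}$,

$$
|N(t)-\mathbb EN(t)|\le C\big(\sqrt{\ell\,|\mathbb EN(t)|}+\ell\big).\tag{5}
$$

Choose $O(m)$ points, including $0$ and $1$, so that the measure $m\,dt+\sum_iF_i(dt)$ gives mass at most one to each open interval between them. With probability $1-O(1/m)$, (5) holds at all these points, and each open interval contains at most $C\ell$ of the $P_i$ and $V_i$. Then (5) holds for all $t$, with a larger $C$.

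Finally, $\mathbb EN(t)=h(s)w(s)$. Dividing both errors by $w\ge\ell^5/2$ gives a total error of at most $C(1+|h|)/\ell^2$. $\square$

The next two lemmas give a necessary and a sufficient condition for $F\in\mathcal F_n$. In both, $m\to\infty$, the quantities $n$ and $F$ may vary with $m$, and $h$ is computed at sample size $m$. We write $h_j$ for the supremum of $\max(h,0)$ over block $j$.

**Lemma 5.** *Fix $K>0$. Suppose that $F\in\mathcal F_n$, $n=o(m/\sqrt\ell)$ and $\max_jh_j=O(\sqrt D)$. Then*

$$
\liminf\ \frac nm\Big(1+\frac K4\Big)\sum_{j\ \mathrm{inner}}h_j^2\ge\kappa.
$$

*Proof.* The blocks that are not inner contribute $O(nD^2/m)=o(1)$, so we may sum over all blocks. If block $j$ corresponds to $t\in[l,r]$, put

$$
H_j(t):=\frac{h_j}{\sqrt m}\min\Big\{t\sqrt{\tfrac{1-l}{l}},\ \sqrt{t(1-t)},\ (1-t)\sqrt{\tfrac r{1-r}}\Big\}.
$$

The three terms attain the minimum on $[0,l]$, $[l,r]$ and $[r,1]$, respectively. Thus $|H_j'|\le h_j\ell^{-1/4}$, and

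$$
\int_0^1H_j'^2=\frac{h_j^2}m\Big\{1-l+\int_l^r\Big(\frac1{4t(1-t)}-1\Big)dt+r\Big\}\le\frac{h_j^2}m\Big(1+\frac K4\Big).
$$

Let $H:=\max_jH_j$ and $G(t):=t+H(t)$. Then $\|H'\|_\infty\to0$ and $\int H'^2\le\sum_j\int H_j'^2$. For large $m$, the function $G$ is a CDF, and $G\ge F$ on $[t(-S'),t(S')]$.

If the claim fails, then $n\int H'^2\to\tau^2<\kappa$ along a subsequence, with $\tau\ge0$. For $n$ uniform $p$-values, the log-likelihood ratio $\sum_i\log(1+H'(P_i))$ then converges to $N(-\tau^2/2,\tau^2)$, by Taylor expansion and Lindeberg's theorem. By the Neyman–Pearson lemma and Le Cam's third lemma, every valid test has power at most $\Phi(\Phi^{-1}(\alpha)+\tau)+o(1)$ against $G$. This limit is less than $\rho$.

For uniform $V$, we have $F^{-1}(V)\ge G^{-1}(V)$ whenever $G^{-1}(V)\in(t(-S'),t(S')]$. The probability that this condition fails in one of $n$ draws is $O(n\sqrt\ell/m)=o(1)$. So the same power bound holds against $F$ for monotone valid tests. By Lemma 1, this contradicts $F\in\mathcal F_n$. $\square$

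**Lemma 6.** *Let $n\ge m/\ell^2$ and $J=O(\ell)$. Suppose that $s_1,\dots,s_J\in[-S,S]$ satisfy $0<a\le h(s_j)\le1$ and $\sum_ie^{-|s_i-s_j|/2}\le R$ for all $j$. If $\liminf nJa^2/(mR)>\kappa$, then $F\in\mathcal F_n$ for large $m$.*

*Proof.* Let $t_j:=t(s_j)$, and consider the non-increasing score

$$
u(p):=\sum_j\frac{\mathbf 1\{p\le t_j\}-t_j}{\sqrt{t_j(1-t_j)}}.
$$

Under the uniform distribution, it has mean zero and variance $V=\sum_{i,j}e^{-|s_i-s_j|/2}\in[J,JR]$. Under $F$, its mean is at least $Ja/\sqrt m$. Its variance under $F$ is $(1+o(1))V$, since $F(t_j)/t_j$ and $(1-F(t_j))/(1-t_j)$ tend to one uniformly.

Moreover, $\|u\|_\infty\le2J\sqrt m/\ell^5=o(\sqrt{nV})$. By the Berry–Esseen theorem, $\sum_{i\le n}u(P_i)$ is asymptotically normal under both distributions. The level $\alpha$ test that rejects for large values of this sum is monotone and valid. Its power is at least $\Phi\big(\Phi^{-1}(\alpha)+\sqrt{nJa^2/(mR)}\big)-o(1)$, which eventually exceeds $\rho$. $\square$

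### A.3 Proof of Theorem 1

Let $x:=c/(\ell D)$, and define $b$ by $\bar\Phi(b)=x/2$, so that $b^2\sim2D$. We use the de Moivre–Laplace theorem in the following form (Bollobás, 2001, Theorem 1.6). If $w=\sqrt{mt(1-t)}\to\infty$ and $0<b=o(w^{1/3})$, then

$$
\mathbb P(\mathrm{Bin}(m,t)\ge mt+bw)\sim\bar\Phi(b).
$$

If $k:=\#\{P_i\le t\}\ge1$, then $Y_k\le\mathbb P(\mathrm{Bin}(m,t)\ge k)$. Hence, for large $m$,

$$
W(s)\ge b\ \text{ for some }|s|\le S'\quad\Longrightarrow\quad Z\le x.\tag{6}
$$

Fix $K>4/\varepsilon$. Suppose, for a contradiction, that $\mathbb P_F(Z>x)\ge\eta>0$ along a subsequence.

**Step 1; no block carries a large signal.** Suppose that $h(s)\ge2b$ for some $|s|\le S'$. Then $\#\{P_i\le t\}$ is stochastically larger than $\mathrm{Bin}(m,t+2bw/m)$, whose variance is at most $w^2+2bw\le2w^2$. By Chebyshev's inequality, $\mathbb P_F(W(s)<b)\le2/b^2\to0$. In view of (6), we must have $\max_jh_j\le2b$ for large $m$.

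**Step 2; counting exceedances.** Let $J$ be the number of inner blocks. All sums below run over these blocks. In each one with $h_j>0$, choose $s_j$ with $h(s_j)>\max(0,h_j-1/b)$. Put $b':=b+2/b$ and

$$
N:=\sum_{j:h_j>0}\mathbf 1\{U(s_j)\ge b'-h_j\}.
$$

On the event (4), $N\ge1$ implies that $W(s_j)\ge b$ for some $j$. Hence $\mathbb P(N=0)\ge\eta-o(1)$. By (3) and Chebyshev's inequality, $\mathbb P(N=0)\,\mathbb EN\le3+4/K$, so $\mathbb EN=O(1)$. Since $J\bar\Phi(b')\asymp1/D$, we may add the blocks with $h_j=0$ and obtain

$$
\sum_j\bar\Phi(b'-h_j)=O(1).
$$

For $y\in[0,1]$, comparison of densities gives $\bar\Phi(b'-y)\ge e^{by-1/2}\bar\Phi(b')$. Therefore

$$
\frac1J\sum_je^{b\min(h_j,1)}=O(D).\tag{7}
$$

**Step 3; comparison with the oracle.** By (7), the fraction of inner blocks with $h_j>1$ is $O(De^{-b})$. By Step 1, these blocks contribute $O(D^2e^{-b})=o(1/D)$ to the average of $h_j^2$. The function $y\mapsto\log^2(e+y)$ is concave on $[0,\infty)$, so Jensen's inequality and (7) give

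$$
\frac1J\sum_jh_j^2\le\frac{\log^2(e+CD)}{b^2}+o(1/D)=(1+o(1))\frac{(\log D)^2}{2D}.
$$

As $J\sim2\ell/K$, it follows that

$$
(1+K/4)\sum_jh_j^2\le(1+4/K+o(1))A(m).
$$

The function $A(m)/m$ is eventually decreasing, and $A(m)\sim A(n)$ when $m\asymp nA(n)$. Hence $nA(m)/m\le\kappa/(1+\varepsilon)+o(1)$, and in particular $n=o(m/\sqrt\ell)$. Lemma 5 now gives $1+4/K\ge1+\varepsilon$, contrary to the choice of $K$.

The statement about the power of TMTI$_\infty$ follows from (1). $\square$

### A.4 Proof of Lemma 2

The ratio of the $N(\mu,\theta^2)$ density to the $N(0,1)$ density has maximum

$$
\theta^{-1}\exp\Big\{\frac{\mu^2}{2(1-\theta^2)}\Big\}\le\frac q2.
$$

Thus, for $z\ge\mu$,

$$
\bar\Phi\big((z-\mu)/\theta\big)\le\tfrac12\min\{1,q\bar\Phi(z)\}\le1-e^{-q\bar\Phi(z)}\le1-\Phi(z)^q.
$$

For $z<\mu$, we have $\Phi((z-\mu)/\theta)\ge\Phi(2z-2)\ge\Phi(z)^q$, provided that

$$
q\ge q_0:=\sup_{z\le1}\frac{\log\Phi(2z-2)}{\log\Phi(z)}.
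$$

The supremum is finite, because the ratio is continuous and tends to $4$ as $z\to-\infty$. $\square$

### A.5 Proof of Lemma 3

By convolving with a narrow Gaussian and passing to the limit, we may assume that $f$ is smooth with bounded derivatives. Let $\Sigma$ be the covariance matrix of $X$, and put $b:=\sqrt{2\log J}$. For $\sigma\in[\sigma_0,\sigma_1]$, define

$$
\Delta(\sigma):=(R+1)(\sigma_1-\sigma)+\frac{(\sigma_1^2-\sigma^2)b}{2\sqrt v},\qquad\Gamma(\sigma):=\mathbb Ef(X+\sigma\xi+\Delta(\sigma)).
$$

Below, $f$ and its derivatives are evaluated at $X+\sigma\xi+\Delta(\sigma)$. We have

$$
\Gamma'(\sigma)=\sum_j\mathbb E[\xi_j\partial_jf]-\Big(R+1+\frac{\sigma b}{\sqrt v}\Big)\sum_j\mathbb E\,\partial_jf.\tag{8}
$$

Let $\mathcal D_j:=v^{-1}\sum_i\Sigma_{ij}\partial_i$. The assumptions on $\Sigma$ and $f$ give

$$
0\le\partial_jf\le\mathcal D_jf,\qquad\sum_j\mathcal D_jf\le R\sum_j\partial_jf.
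$$

Let $\chi(y):=\min(1,\max(y,0))$. Then $y\le1+y\chi(y)$ and $y\chi(y)\ge0$, so

$$
\mathbb E[\xi_j\partial_jf]\le\mathbb E\,\partial_jf+\mathbb E[\xi_j\chi(\xi_j)\mathcal D_jf].
$$

Gaussian integration by parts, first in $\xi_j$ and then in $X$, yields

$$
\begin{aligned}
\mathbb E[\xi_j\chi(\xi_j)\mathcal D_jf]&=\mathbb E[\chi'(\xi_j)\mathcal D_jf]+\sigma\,\mathbb E[\chi(\xi_j)\mathcal D_j\partial_jf]\\
&=\mathbb E[\chi'(\xi_j)\mathcal D_jf]+\frac\sigma v\,\mathbb E[\chi(\xi_j)X_j\partial_jf]\\
&\le\mathbb E\,\mathcal D_jf+\frac{\sigma b}{\sqrt v}\,\mathbb E\,\partial_jf+\frac\sigma{\sqrt v}\,\mathbb E[e_j\partial_jf],
\end{aligned}
$$

where $e_j:=(X_j/\sqrt v-b)_+$. One more integration by parts in $\xi_j$ gives

$$
\sigma\,\mathbb E[e_j\partial_jf]=\mathbb E[e_j\xi_jf]\le\mathbb Ee_j\le e^{-b^2/2}=1/J.
$$

Summing over $j$ and inserting into (8), we find that $\Gamma'\le1/\sqrt v$. Integration from $\sigma_0$ to $\sigma_1$ proves the lemma. $\square$

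### A.6 Proof of Theorem 2

A test may ignore some of its arguments, so we can take $m=\lfloor(1-\varepsilon)nA(n)/\kappa\rfloor$. Then $nA(m)/m\to\kappa/(1-\varepsilon)$. Averaging $\varphi$ over permutations preserves monotonicity, validity and power, so we assume that $\varphi$ is symmetric. Fix $\gamma\in(0,1)$ and $K>0$ with

$$
\frac{4\gamma^2}{4+3K}>1-\varepsilon.
$$

**Step 1; the candidate grid points.** Let $J$ be the number of inner blocks, and put

$$
b:=\sqrt{2\log J}\sim\sqrt{2D},\qquad q:=\lfloor D^\gamma\rfloor,\qquad\Lambda:=\log(q/4).
$$

Divide the $j$th inner block into $q$ equal intervals with midpoints $s_{j,1},\dots,s_{j,q}$. Let $X_{j,i}$ be the conditional mean of $U(s_{j,i})$ given the values of $U$ at the endpoints of all these intervals. By the Markov property,

$$
U(s_{j,i})=X_{j,i}+\sigma\xi_{j,i},\qquad\sigma^2=\tanh\{K/(4q)\},
$$

where the $\xi_{j,i}$ are i.i.d. standard normal and independent of all the $X_{j,i}$. Since $0<\gamma<1$, we have $\sigma\to0$ and $\sigma b\to\infty$.

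For $\iota\in\{1,\dots,q\}^J$, write $X_\iota$, $U_\iota$ and $W_\iota$ for the vectors of values at the points $s_{j,\iota_j}$, $j\le J$. The vector $X_\iota$ has the same off-diagonal covariances as $U_\iota$. By (2), it satisfies the assumptions of Lemma 3 for large $m$, with $v=1-\sigma^2$ and $R=2(3+4/K)$.

Define $\theta>0$ and $\mu$ by

$$
1-\theta^2=\frac{2\Lambda}{\sigma^2b^2},\qquad\mu=\frac{2\Lambda}{\sigma b}.
$$

Then $\theta\to1$, $\mu\to0$ and $\mu^2=2(1-\theta^2)\Lambda$, so Lemma 2 applies. Let $\Delta$ be as in Lemma 3, with $\sigma_1=\sigma$ and $\sigma_0=\theta\sigma$. Then

$$
\Delta=O\Big(\frac\Lambda{\sigma b^2}\Big)+\frac{\Lambda}{b\sqrt v}\sim\frac\Lambda b,
$$

and therefore

$$
a:=\sigma\mu-\Delta-\frac3\ell\sim\frac\Lambda b\sim\frac{\gamma\log D}{\sqrt{2D}}.
$$

**Step 2; the alternatives.** Let $F_\iota$ be supported on the points $t(s_{j,\iota_j})$ and the point $1$, with

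$$
F_\iota(t)=t+a\sqrt{t(1-t)/m}
$$

at each support point. This defines a CDF, because the right-hand side is increasing and less than one on $[0,t(S)]$. Under $F_\iota$, we have $h(s_{j,\iota_j})=a$ for every $j$. Furthermore,

$$
\frac{nJa^2}{m(3+4/K)}\to\frac{4\gamma^2}{4+3K}\cdot\frac\kappa{1-\varepsilon}>\kappa.
$$

Lemma 6 applies along any sequence of choices of $\iota$. So, for large $n$, every $F_\iota$ belongs to $\mathcal F_n$.

**Step 3; using monotonicity.** For $z\in\mathbb R^J$, consider the vectors $p\in[0,1]^m$ that have entries in the support of $F_\iota$ and whose standardized counts satisfy $W_\iota\le z$ coordinatewise. Let $f_\iota(z)$ be the maximum of $\varphi(p)$ over these vectors, or zero if there are none. The function $f_\iota$ is Borel and non-decreasing.

Under $F_\iota$, we have $\varphi(P)\le f_\iota(W_\iota)$. By Lemma 4, uniformly in $\iota$,

$$
\mathbb E_{F_\iota}\varphi\le\mathbb Ef_\iota(U_\iota+a+2/\ell)+o(1).\tag{9}
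$$

Now let $P$ be any vector of $p$-values, with standardized counts $W_\iota$. Every $p$ that is admitted in the definition of $f_\iota(W_\iota)$ satisfies $\#\{p_i\le t\}\le\#\{P_i\le t\}$ at the support points, and therefore for all $t$. Hence $P_{(k)}\le p_{(k)}$ for all $k$, which gives $\varphi(P)\ge f_\iota(W_\iota)$. This holds for all $\iota$ at once. Applying Lemma 4 to uniform $p$-values, we obtain

$$
\mathbb E\max_\iota f_\iota(U_\iota-1/\ell)\le\alpha+o(1).\tag{10}
$$

**Step 4; choosing the grid from the data.** Let $M_j:=\max_i\xi_{j,i}$, and let $I_j$ be the index that attains this maximum. Let $\xi\sim N(0,I_J)$ be independent of the $X_{j,i}$. Lemma 3, the definition of $a$ and Lemma 2 give, uniformly in $\iota$,

$$
\begin{aligned}
\mathbb Ef_\iota(U_\iota+a+2/\ell)&\le\mathbb Ef_\iota(X_\iota+\sigma\theta\xi+\Delta+a+2/\ell)+o(1)\\
&=\mathbb Ef_\iota\big(X_\iota+\sigma(\theta\xi+\mu)-1/\ell\big)+o(1)\\
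&\le\mathbb Ef_\iota(X_\iota+\sigma M-1/\ell)+o(1).
\end{aligned}
$$

The vector $I=(I_j)_{j\le J}$ is uniform on $\{1,\dots,q\}^J$ and independent of $M$ and the $X_{j,i}$ jointly. So the average of the last expectation over $\iota$ equals $\mathbb Ef_I(U_I-1/\ell)$, which is at most $\alpha+o(1)$ by (10). By (9), some $F_\iota$ satisfies $\mathbb E_{F_\iota}\varphi\le\alpha+o(1)$. $\square$

### A.7 Proof of Theorem 3

**Part (a).** The priors are of the type used by Juditsky and Nemirovski (2002) and Blanchard et al. (2018). Take $m=\lfloor cn\log n/(\log\log n)^3\rfloor$, and put

$$
d:=\lceil4D\rceil,\qquad L:=\sqrt{d/(2e)},\qquad a:=L/d^2\asymp D^{-3/2}.
$$

Let $z_0,\dots,z_d$ be the extremal points of the Chebyshev polynomial of degree $d$, transferred to $[-L,0]$. Lagrange interpolation gives weights $\omega_i$ with $r(a)=\sum_i\omega_ir(z_i)$ for every polynomial $r$ of degree at most $d$. The weights sum to one and alternate in sign. Taking $r$ to be the transferred Chebyshev polynomial, we get

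$$
\sum_i|\omega_i|=\cosh\{d\operatorname{arcosh}(1+2/d^2)\}\le\cosh2<4.
$$

Let $\nu_0$ put mass proportional to $(\omega_i)_+$ at each $z_i$. Let $\nu_1$ put mass proportional to $(\omega_i)_-$ at each $z_i$ and to $1$ at $a$. The two normalizing constants are equal. So these probability measures share their first $d$ moments, and $\nu_1(\{a\})\ge1/4$.

Let $J:=\lfloor\ell\rfloor$. For $y\in[-L,a]^J$, define $F_y$ as follows. It puts mass $2^{-J}$ at $2^{-J}$. For $j\le J$, it puts mass $2^{-j}$ on the interval $(2^{-j},2^{1-j}]$. A fraction $\frac12(1+y_j/\sqrt{m2^{-j}})$ of that mass is placed at the midpoint, and the rest at the right endpoint. If all $y_j\le0$, then $F_y$ is super-uniform.

Under $\nu_1^{\otimes J}$, at least $J/5$ coordinates equal $a$, with probability tending to one. At the corresponding midpoints, $a/3\le h\le a$. The logits of these midpoints lie in $[-S,S]$ and are at least $\log2$ apart. Since $nJa^2/m\asymp1/c$, Lemma 6 shows that all such $F_y$ belong to $\mathcal F_n$, provided that $c$ is small enough.

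It remains to compare the two mixtures of $F_y^{\otimes m}$. Condition on the dyadic interval containing each observation, whose law does not depend on $y$. The $N_j$ observations in interval $j$ then give independent signs with mean $y_j/\sqrt{m2^{-j}}$, and different intervals are independent under both mixtures.

Expand the densities of these signs, relative to fair signs, in the orthonormal basis of products of signs. The squared $L^2$ distance between the two mixtures in interval $j$ is

$$
\sum_{k>d}\binom{N_j}k(m2^{-j})^{-k}\Big(\int z^k\,d(\nu_1-\nu_0)\Big)^2.
$$

Since $\mathbb E\binom{N_j}k\le(m2^{-j})^k/k!$, its expectation is at most $4\sum_{k>d}L^{2k}/k!\le4\cdot2^{-d}$. The total variation distance between the full mixtures is therefore at most $J2^{-d/2}\to0$. Thus every valid test has power at most $\alpha+o(1)$ against some $F_y\in\mathcal F_n$. This proves (a).

**Part (b).** We proceed in four steps.

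**Step 1; bounds on $g$.** We have $|\Psi(z)|\le\exp(\lambda\operatorname{Re}\sqrt z)$, and

$$
\operatorname{Re}\sqrt{x+\mathrm iy}\le\sqrt{x_+}+\sqrt{|y|},\qquad\operatorname{Re}\sqrt{x+\mathrm iy}\le\frac{|y|}{2\sqrt{|x|}}\quad\text{if }x<0.
$$

The second bound gives $|g(x)|\le\mathbb Ee^{|\xi|/2}\le2$ for $x\le-\lambda^2$. The first, together with Young's inequality $\lambda\sqrt{|y|}\le y^2/4+\frac34\lambda^{4/3}$, gives

$$
|g(x+\zeta)|\le\sqrt2\exp\big(\lambda\sqrt{x_+}+2\lambda+\tfrac34\lambda^{4/3}\big),\qquad x\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|\le1.\tag{11}
$$

By Cauchy's estimate, $|g'(x)|\le\ell^{1/4}$ for $x\le11\sqrt D$ and large $m$.

If $\xi'$ is an independent standard normal variable, then $\xi'+\mathrm i\xi$ is rotation invariant. The mean value property gives

$$
\mathbb Eg(y+\xi')=\Psi(y).\tag{12}
$$

**Step 2; concentration of the average.** Assume the setting of Lemma 4, with $h\le3\sqrt D$ on $[-S,S]$. Define $\tilde T_k$ as $T_k$, with $U+h$ in place of $W$.

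The process $B_k(s):=e^{(s-s_k)/2}U(s)-U(s_k)$ on cell $k$ is a Brownian motion at time $e^{s-s_k}-1\le2\delta$, and it is independent of $U(s_k)$. Hence

$$
\tilde T_k=U(s_k)+\Theta_k,\qquad\Theta_k:=\sup_{s_k\le s\le s_k+\delta}\{e^{(s-s_k)/2}h(s)+B_k(s)\},
$$

with independent summands. By (12), $\mathbb Eg(\tilde T_k)=\mathbb E\Psi(\Theta_k)$.

Let $U_k^*$ be the supremum of $|U|$ over the cell. Then $\tilde T_k\le6\sqrt D+2U_k^*$, and Gaussian concentration gives $\mathbb E\exp\{(U_k^*)^2/4\}\le C$. By (11) and Young's inequality, for large $m$,

$$
\mathbb Eg(\tilde T_k)^2\le C\exp\big(2\sqrt6\,\lambda D^{1/4}+4\lambda+\tfrac92\lambda^{4/3}\big)\le\ell^{1/2}.
$$

There are $(1+o(1))2\ell/\delta$ cells. By (3), the average of $g(\tilde T_k)$ has variance $O(\ell^{-1/2})$.

On the event (4), we have $\tilde T_k\le10\sqrt D$. As the maps $y\mapsto y\pm|y|/\ell$ are increasing, we also have

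$$
|T_k-\tilde T_k|\le(6\sqrt D+|\tilde T_k|)/\ell.
$$

If $\tilde T_k\le-2\lambda^2$, then $T_k\le-\lambda^2$, and both values of $g$ lie in $[-2,2]$. Otherwise, the bound on $g'$ shows that they differ by $O(\ell^{-3/4}D^{3/2})$. In both cases $|g(T_k)-g(\tilde T_k)|\le4$. Thus, with probability tending to one uniformly,

$$
\big|\operatorname{ave}_kg(T_k)-\operatorname{ave}_k\mathbb E\Psi(\Theta_k)\big|\le4.5.\tag{13}
$$

**Step 3; validity.** For independent super-uniform $p$-values, $h\le0$, so $\Theta_k\le\sup B_k$. By the reflection principle,

$$
\mathbb E\Psi(\Theta_k)\le\mathbb E\exp\big(\lambda(2\delta)^{1/4}\sqrt{|\xi|}\big)\to1.
$$

By (13), the average of $g(T_k)$ reaches $7$ with probability $o(1)$, uniformly over the null hypothesis. So $\psi_m$ is valid for large $m$.

**Step 4; power.** Put $\tilde A(m):=\ell(\log D)^4/D^3$. Let $F\in\mathcal F_n$ and $m\ge C_1n\tilde A(n)$, where the constant $C_1$ is chosen below. As in Section A.3, $n\tilde A(m)/m\le1/C_1+o(1)$, so $n=o(m/\sqrt\ell)$.

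Suppose that the power of $\psi_m$ stays bounded away from one along a subsequence. Step 1 of Section A.3, with (1) applied at level $\alpha/2$, gives $\max_jh_j\le3\sqrt D$. Then (13) gives $\operatorname{ave}_k\mathbb E\Psi(\Theta_k)\le12$.

Let $\bar h_k$ be the supremum of $\max(h,0)$ over cell $k$. If $\bar h_k>0$, choose a point $s$ of the cell with $h(s)\ge\bar h_k/4$. With probability at least $1/2$ we have $B_k(s)\ge0$, and then $\Theta_k\ge\bar h_k/4$. Since $\Psi\ge-1$ on $\mathbb R$, every cell satisfies

$$
\mathbb E\Psi(\Theta_k)\ge\tfrac14\exp\big(\lambda\sqrt{\bar h_k}/2\big)-2.
$$

Each inner block consists of $1/\delta$ cells, one of which has $\bar h_k=h_j$. So the average of $\exp(\lambda\sqrt{h_j}/2)$ over the inner blocks is at most $56/\delta$. Jensen's inequality for the concave function $y\mapsto\log^4(e^3+y)$ yields

$$
\sum_{j\ \mathrm{inner}}h_j^2\le\frac{C\ell}{\lambda^4}\log^4(e^3+56/\delta)\le C_2\tilde A(m),
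$$

with an absolute constant $C_2$. This contradicts Lemma 5 when $C_1>2C_2/\kappa$. Hence the power tends to one, which proves (b). $\square$

### A.8 Proof of Theorem 4

Write $\pi=\pi_n$, and let $F^\pi$ be the law of $\pi+(1-\pi)P$ for $P\sim F_n$. The map $p\mapsto(p-\pi)_+/(1-\pi)$ sends $F^\pi$ to $F_n$, and it sends every super-uniform distribution into $\mathcal H_\pi$. Composing the given test with this map yields a test with level $\alpha$ for i.i.d. super-uniform $p$-values and power at least $\rho$ against $F^\pi$. By Lemma 1, $F^\pi\in\mathcal F_n$.

Each $x_j$ is positive. So by (1) there is a $c>0$ such that, for large $m$,

$$
x:=c/(\ell D)\le\min_{j\le m}x_j.
$$

Apply Theorem 1 to the values $\pi+(1-\pi)P_i$, with constant $c/2$. With probability tending to one, there is a $k$ such that $t:=P_{(k)}$ satisfies

$$
\mathbb P\big(\mathrm{Bin}(m,\pi+(1-\pi)t)\ge k\big)\le x/2.
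$$

This binomial variable has the law of $N+\mathrm{Bin}(m-N,t)$, where $N\sim\mathrm{Bin}(m,\pi)$. Let $d$ be an integer with $0\le d\le\pi m$. A binomial median is at least the integer part of the mean (Kaas and Buhrman, 1980), so $\mathbb P(N\ge d)\ge1/2$. Conditioning on $N\ge d$ gives

$$
\mathbb P\big(\mathrm{Bin}(m-d,t)\ge k-d\big)\le x.
$$

In particular, $k-d\ge1$. Any set of $m-d$ hypotheses has at least $k-d$ $p$-values in $[0,t]$, so its TMTI$_\infty$ statistic is at most $x\le x_{m-d}$. Hence every index set of size at least $(1-\pi)m$ is rejected by its local test, and therefore by the closed procedure. This means that $d_m>\pi m$.

For the second statement, take $\pi_n=0$. Then $d_m>0$ exactly when the local test of all $m$ hypotheses rejects, and Theorem 2 applies. $\square$
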